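# A Primal-Dual Framework with an $\tilde{\mathcal O}(k^{-3/2})$ Oracle Rate for Nonsmooth Convex Minimization with a Simplex Block

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f(x)+g(Ax)$ when the convex functions $f$ and $g^*$ are available only through Bregman proximal operators, and $A$ only through products. The primal and dual blocks may each be a Euclidean ball, a simplex or a spectraplex, with relative entropy as the distance in the last two cases. If at least one block is a simplex and $\Vert A\Vert\le1$, a deterministic method reaches a duality gap of $\varepsilon$ on these sets with $\mathcal O(\varepsilon^{-2/3}\ln^4(n/\varepsilon))$ proximal calls and products, where $n$ bounds the size of the entropic blocks. This improves the usual $\mathcal O(1/\varepsilon)$ bound without smoothness, growth or spectral assumptions, and no deterministic method has a better exponent. The method also satisfies a bound for each individual operator in terms of its Hilbert numbers. For every operator arising from a problem over Euclidean, $\ell_1$ or trace-norm balls, this bound is optimal among deterministic methods up to logarithmic factors. We count oracle calls only, and the output is a weighted average.

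## 1 Introduction

This paper concerns the number of oracle calls needed to solve

$$P^\star:=\min_x\ \{P(x):=f(x)+g(Ax)\},\tag{1}$$

where $f$ and $g$ are proper, closed and convex, and $A$ is a linear map between finite-dimensional spaces. A splitting method sees $f$ and $g^*$ through their proximal operators, and sees $A$ through products with $A$ and $A^*$.

Smoothing [17], mirror-prox [15] and the Chambolle–Pock method [4] have an $\mathcal O(1/k)$ rate. Tran-Dinh, Alacaoglu, Fercoq and Cevher [22] obtain this rate with a double-loop scheme that moves the smoothing center. Their scheme is designed for general Bregman distances, notably the Kullback–Leibler divergence.

The rate $\mathcal O(1/k)$ is usually called optimal, but the supporting lower bounds [19, 23] are Euclidean. For matrix games on the simplex, Karmarkar, O'Carroll and Sidford [8, 9] showed that fewer products with $A$ suffice. They learn a model of $A$ and solve subproblems involving that model at no oracle cost. In (1), such a subproblem still contains two unknown functions, so solving it requires further proximal calls.

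We show that the numbers of proximal calls and products can be reduced together. We use the same two Bregman operations as [22], with a different rule for placing their centers.

**Contributions:** The following results hold under Assumption 2.1.

(a) If one block is a simplex, and the other is a ball, a simplex or a spectraplex, we obtain the rate $\tilde{\mathcal O}(k^{-3/2})$. Each iteration makes two proximal calls and four products. Constrained problems over the simplex are included when a bound on a multiplier is known.

(b) For any pair of these geometries, the iteration count is at most $\min\{j:h_j(A)\le j\varepsilon\}$ times a polylogarithmic factor. Here $h_j(A)$ are the Hilbert numbers of $A$, which the method need not know.

(c) For deterministic methods, bound (a) is optimal in the worst case up to logarithms. So is bound (b) for every fixed *signed* operator, a class that contains the standard reformulations of problems over norm balls. The lower bound holds even when $A$ is known.

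**Paper organization:** Section 2 collects the tools. Section 3 states the algorithm and the results. Section 4 discusses earlier work and limitations. Section 5 proves the two theorems, and the appendix proves the lemmas of Section 2.

## 2 Mathematical tools

**Notation:** The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. A *contraction* is a linear map of norm at most one. Constants in $\mathcal O(\cdot)$ are absolute in our results, and $\tilde{\mathcal O}$ also hides logarithms.

### 2.1 Bregman distances and proximal oracles

Each of the sets $\mathcal X$ and $\mathcal Y$ has one of three geometries.

| Set | Norm | $\psi(u)$ | $D(u,v)$ | $H(u,v)$ |
|---|---|---|---|---|
| Euclidean unit ball | $\ell_2$ | $\Vert u\Vert_2^2$ | $\Vert u-v\Vert_2^2$ | $\Vert u-v\Vert_2$ |
| Simplex in $\mathbb R^d$ | $\ell_1$ | $\ln d+\sum u_i\ln u_i$ | $\sum u_i\ln(u_i/v_i)$ | $\Vert\sqrt u-\sqrt v\Vert_2$ |
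| Spectraplex $\{u\in\mathbb S^d_+:\operatorname{tr}u=1\}$ | trace | $\ln d+\operatorname{tr}u\ln u$ | $\operatorname{tr}u(\ln u-\ln v)$ | $\Vert\sqrt u-\sqrt v\Vert_F$ |

Here $D$ is the Bregman distance of $\psi$. We call the last two geometries *entropic*, and identify points of the simplex with diagonal matrices. Fix $n\ge3$ such that $d\le n$ in each entropic block.

On $\mathcal Z:=\mathcal X\times\mathcal Y$, define $\psi$, $D$, $H^2$ and $\Vert\cdot\Vert^2$ by adding over the blocks. Then $0\le\psi\le2\ln n$ and $H^2\le8$ on $\mathcal Z$. Let $z_c$ be the minimizer of $\psi$, whose blocks are $0$ or $I/d$.

**Lemma 2.1.** *Let the entropic blocks of $u$ and $v$ lie in their sets. Their Euclidean blocks may be arbitrary.*

(a) *$\Vert u-v\Vert\le2H(u,v)$ and $H^2(u,v)\le D(u,v)$.*

(b) *$H^2$ is jointly convex, and $\psi(\frac{u+v}2)\le\frac12\psi(u)+\frac12\psi(v)-\frac14H^2(u,v)$.*

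(c) *If $0<\eta\le1$ and the entropic blocks of $v$ have eigenvalues at least $\eta/n$, then $D(u,v)\le(2+\ln(n/\eta))H^2(u,v)$.*

A proximal call to $f$ returns the minimizer of $f(x)+\langle\zeta,x\rangle+\beta D(x,\dot x)$. The method chooses the vector $\zeta$, the scalar $\beta>0$ and the center $\dot x$, which must be positive definite in an entropic block. Calls to $g^*$ are defined in the same way.

### 2.2 Primal-dual formulation

**Assumption 2.1.** The functions $f$ and $g$ are proper, closed and convex, and
$$\Vert A\Vert:=\max\{\langle Ax,y\rangle:\Vert x\Vert\le1,\ \Vert y\Vert\le1\}\le1.$$
If $\mathcal X$ is entropic, then $\operatorname{dom}f$ lies in $\mathcal X$ and meets its relative interior. The same holds for $\mathcal Y$ and $\operatorname{dom}g^*$.

For $z=(x,y)$ and $z'=(x',y')$, put
$$F(z):=f(x)+g^*(y),\qquad\omega(z,z'):=\langle Ax',y\rangle-\langle Ax,y'\rangle.$$
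The form $\omega$ is skew, and $|\omega(z,z')|\le\Vert z\Vert\Vert z'\Vert$. The duality gap on $\mathcal Z$ is
$$\mathcal G(\bar z):=\sup_{z\in\mathcal Z\cap\operatorname{dom}F}\{F(\bar z)-F(z)+\omega(z,\bar z)\}.$$
If $\operatorname{dom}g^*\subseteq\mathcal Y$ and $\mathcal X$ contains a solution of (1), then $P(\bar x)-P^\star\le\mathcal G(\bar z)$.

Given a center $\dot z=(\dot x,\dot y)$, two proximal calls produce $\tilde z=(\tilde x,\tilde y)$:

$$\begin{aligned}\tilde x&:=\arg\min_x\{f(x)+\langle A^*\dot y,x\rangle+\beta D(x,\dot x)\},\\ \tilde y&:=\arg\min_y\{g^*(y)-\langle A\dot x,y\rangle+\beta D(y,\dot y)\}.\end{aligned}\tag{2}$$

**Lemma 2.2.** *For every $\beta>0$, the function*

$$\ell(z):=\omega(z-\dot z,\tilde z-\dot z)+\beta\,[D(z,\dot z)-D(z,\tilde z)-D(\tilde z,\dot z)]\tag{3}$$

*is affine on $\mathcal Z$. It satisfies $F(\tilde z)-F(z)+\omega(z,\tilde z)\le\ell(z)$ on $\mathcal Z\cap\operatorname{dom}F$.*

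### 2.3 Hilbert numbers

Let $C$ and $B$ range over contractions from Euclidean spaces into the primal and dual blocks, with the norms of Section 2.1. Define
$$h_j(A):=\sup_{B,C}\sigma_j(B^*AC),\qquad v_j(A):=\sup_{B,C}\Big(\prod_{i\le j}\sigma_i(B^*AC)\Big)^{1/j}.$$
The $h_j(A)$ are the Hilbert numbers of $A$ [2]. Both sequences are nonincreasing and bounded by $\Vert A\Vert$. Our complexity measure is
$$\mathcal N(A,\varepsilon):=\min\{j\ge1:h_j(A)\le j\varepsilon\}.$$

A simplex block forces these numbers to decay.

**Lemma 2.3.** *Let $\Vert A\Vert\le1$.*

(a) *If one block is a simplex, then $v_j(A)\le\sqrt{\pi/(2j)}$.*

(b) *If both blocks are simplices and $A_{il}=\langle a_i,b_l\rangle$ for vectors of Euclidean norm at most one, then $v_j(A)\le\pi/(2j)$.*

## 3 Main results: A double-loop method with an adaptive center

### 3.1 The algorithm and its convergence guarantee

**Main idea:** We maintain the set of points $z\in\mathcal Z$ at which all the functions (3) obtained so far are at least $\varepsilon$. Once this set is empty, an average of the proximal points has gap at most $\varepsilon$.

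Two classical centers could be used to shrink the set. The minimizer of $\psi$ gives a nearly dimension-free method, but its analysis needs $\beta$ of order $\Vert A\Vert$. The center of gravity allows any $\beta$, but pays for every dimension. We combine them by averaging over a few selected linear functionals and minimizing $\psi$ in all other directions. A new functional is selected whenever a cut makes too little progress.

**The center:** Fix $\tau>0$. Let $K\subseteq\mathcal Z$ be compact and convex, and let $\Pi$ be a linear map into $\mathbb R^r$ such that $\Pi K$ has positive volume. For $a\in\Pi K$, let $z_K(a)$ be the unique minimizer of $\psi$ on the fiber $\{z\in K:\Pi z=a\}$. This map is Borel measurable. Define the *mass* and the *center* of $(K,\Pi)$ by

$$I_\Pi(K):=\int_{\Pi K}e^{-\psi(z_K(a))/\tau}\,da,\qquad\dot z:=\frac1{I_\Pi(K)}\int_{\Pi K}z_K(a)\,e^{-\psi(z_K(a))/\tau}\,da.\tag{4}$$

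For $r=0$, integration means evaluation at the single point of $\mathbb R^0$. Computing (4) requires no oracle call.

**Algorithm 1.** The input is $\varepsilon\in(0,1]$. For $N=1,2,4,\dots$, run the following stage.

1. Set
$$\beta:=N\varepsilon,\qquad\eta:=\frac{\varepsilon}{10^5nN^2},\qquad\Lambda:=2+\ln\frac n\eta,\qquad\tau:=\frac1{28N\Lambda}.$$
Let $Z_0:=\mathcal Z$, and let $\Pi_0$ be the map into $\mathbb R^0$. Throughout the stage, write
$$K_t:=(1-2\eta)Z_t+\eta\mathcal Z+\eta z_c.$$

2. For $t=0,1,\dots$, do the following.
   - **Query.** Let $\dot z^t$ be the center of $(K_t,\Pi_t)$. Compute $\tilde z^t$ and $\ell_t$ by (2) and (3). Set $Z_{t+1}:=\{z\in Z_t:\ell_t(z)\ge\varepsilon\}$.
   - **Termination.** If $Z_{t+1}=\emptyset$, choose convex weights $\lambda_0,\dots,\lambda_t$ with $\sum_s\lambda_s\ell_s\le\varepsilon$ on $\mathcal Z$. Return $\bar z:=\sum_s\lambda_s\tilde z^s$.
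   - **Reduction step.** If $I_{\Pi_t}(K_{t+1})\le0.9\,I_{\Pi_t}(K_t)$, set $\Pi_{t+1}:=\Pi_t$.
   - **Extension step.** Otherwise, obtain $\Pi_{t+1}$ by appending the functional $\omega(\cdot,\tilde z^t-\dot z^t)$ to $\Pi_t$. Scale this functional so that its largest oscillation on a fiber $\mathcal Z\cap\Pi_t^{-1}(a)$ is one. After the $2N$-th extension step, abandon the stage.

Each inner iteration makes one proximal call to each of $f$ and $g^*$, and two products with each of $A$ and $A^*$.

**Theorem 3.1.** *Let Assumption 2.1 hold, and put $L:=\ln(n/\varepsilon)$. Algorithm 1 is well defined and returns $\bar z\in\operatorname{dom}F$ with $\mathcal G(\bar z)\le\varepsilon$. Its total number of inner iterations is:*

(a) *$\mathcal O(L^5\,\mathcal N(A,\varepsilon))$ for any pair of the three geometries;*

(b) *$\mathcal O(L^4\,\varepsilon^{-2/3})$ if at least one block is a simplex;*

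(c) *$\mathcal O(L^{7/2}\,\varepsilon^{-1/2})$ in the setting of Lemma 2.3(b).*

In case (b), the accuracy need not be fixed in advance. Run the algorithm for $\varepsilon=1,\frac12,\frac14,\dots$ and keep the latest output. The costs grow geometrically. Once the first run has ended, the gap after $k$ iterations is therefore $\mathcal O(k^{-3/2}\ln^6(nk))$.

### 3.2 A matching lower bound

Problems over an $\ell_1$ or trace-norm ball are put into entropic form by splitting the variable into positive and negative parts. For an entropic block of size $2d$, let $Ju$ be the difference of the two diagonal $d\times d$ blocks of $u$. For a Euclidean block, let $J$ be the identity. We call $A$ *signed* if $A=J_{\mathcal Y}^*A_0J_{\mathcal X}$ for some linear map $A_0$.

**Theorem 3.2.** *Let $A$ be signed with $\Vert A\Vert\le1$, and let $k\ge1$. Consider a deterministic method that knows $A$ and makes at most $k$ proximal calls. There are $f$ and $g$ satisfying Assumption 2.1, with $\operatorname{dom}f\subseteq\mathcal X$ and $\operatorname{dom}g^*\subseteq\mathcal Y$, for which its output satisfies*
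$$P(\bar x)-P^\star\ge\frac{h_{4k+2}(A)}{8k+4}.$$
*Hence a guarantee of accuracy $\varepsilon$ requires $8k+4\ge\mathcal N(A,\varepsilon)$. For each pair of geometries that includes a simplex, there is such an $A$, with block sizes $\mathcal O(k)$, for which the error is at least $(8k+4)^{-3/2}$.*

### 3.3 Applications to constrained and semidefinite optimization

**Corollary 3.3.** *Consider $f^\star:=\min\{f(x):Ax-b\in\mathcal K\}$, where $\mathcal K$ is closed and convex. Let $\mathcal X$ be a simplex, let $f$ be as in Assumption 2.1, and let the columns of $A$ have Euclidean norm at most one. Suppose that a saddle point $(x^\star,y^\star)$ exists and that a positive number $R\ge2\Vert y^\star\Vert_2$ is known. Then $\mathcal O(L^4\varepsilon^{-2/3})$ proximal calls to $f$, projections onto $\mathcal K$ and products yield $\bar x$ with*
$$|f(\bar x)-f^\star|\le R\varepsilon,\qquad\operatorname{dist}_{\mathcal K}(A\bar x-b)\le2\varepsilon.$$

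*Proof.* Apply Theorem 3.1(b) to $f/R$ and the indicator $g$ of $b+\mathcal K$, with a Euclidean dual block. By Moreau's identity, a call to $g^*$ costs one projection. Write $\delta:=\operatorname{dist}_{\mathcal K}(A\bar x-b)$. The gap bound gives $f(\bar x)-f^\star+R\delta\le R\varepsilon$. The saddle point gives $f(\bar x)-f^\star\ge-R\delta/2$. Both claims follow. ∎

For a semidefinite example, let $A_1,\dots,A_m$ be symmetric matrices of operator norm at most one, and let $f$ be as in Assumption 2.1. The problem
$$\min_{X\succeq0,\ \operatorname{tr}X=1}\Big\{f(X)+\max_{i\le m}\big(\operatorname{tr}(A_iX)-b_i\big)\Big\}$$
has a simplex as its dual block. Theorem 3.1(b) solves it to accuracy $\varepsilon$ with $\tilde{\mathcal O}(\varepsilon^{-2/3})$ proximal calls and evaluations of the constraint map and its adjoint.

## 4 Further discussion and comparison with previous work

The closest results are those of Karmarkar, O'Carroll and Sidford. In [8], they need $\tilde{\mathcal O}(\varepsilon^{-8/9})$ products for simplex–simplex games and $\tilde{\mathcal O}(\varepsilon^{-7/9})$ for ball–simplex games. In [9], they improve both to $\tilde{\mathcal O}(\varepsilon^{-2/3})$. Kornowski and Shamir [10] prove lower bounds on products in these settings. The paper [8] also gives Schatten-norm bounds for Euclidean games whose composite term is known explicitly.

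| Work | Geometry | Access to $f$ and $g^*$ | Products | Proximal calls |
|---|---|---|---|---|
| [4, 22] | Bregman | proximal oracle | $\mathcal O(1/\varepsilon)$ | $\mathcal O(1/\varepsilon)$ |
| [9] | simplex with ball or simplex | no unknown functions | $\tilde{\mathcal O}(\varepsilon^{-2/3})$ | not counted |
| Theorem 3.1(b) | simplex with ball, simplex or spectraplex | proximal oracle | $\tilde{\mathcal O}(\varepsilon^{-2/3})$ | $\tilde{\mathcal O}(\varepsilon^{-2/3})$ |

To our knowledge, the bound on proximal calls, the spectraplex case and the characterization by Hilbert numbers in entropic geometry are new. Taking $f$ and $g^*$ to be the indicators of $\mathcal X$ and $\mathcal Y$ gives a different proof of the exponent in [9].

Several ingredients come from earlier work:

- Alternating between progress and learning a direction of $A$ follows [8, 9]. So does the use of local Euclidean norms and a dyadic decomposition of the iterates.
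- The cut (3) is a Bregman form of the projective splitting separator [1, 5, 6]. The output weights are an accuracy certificate in the sense of [16].
- Centers of gravity go back to Levin [11]. Gladin [7] also lets the working dimension of a cutting-plane method grow as needed.
- Lemma 5.1 adapts the derivation of concentration from the Prékopa–Leindler inequality [3, 14].
- We use the Rademacher–Menshov chaining argument and a triangular determinant argument from the theory of $s$-numbers [20]. The lower bound adapts the resisting chain of [23].

The main new device is the center (4). It makes the cost of the selected directions add to the entropy cost of the remaining ones. It also moves little enough that one Euclidean norm can serve for an entire stage.

**Limitations:** The center requires integrals of dimension up to $2N$, and we do not bound their arithmetic cost. The method stores its cuts and returns an average, so it does not have the cheap iterations or the last-iterate output sought in [22]. The lower bound does not cover randomized methods.

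## 5 Convergence analysis: The proof of Theorems 3.1 and 3.2

We use two classical facts.

- **Prékopa–Leindler** [21]. If nonnegative measurable functions on $\mathbb R^r$ satisfy $\rho(\frac{a+a'}2)^2\ge\rho_1(a)\rho_2(a')$ for all $a,a'$, then $(\int\rho)^2\ge\int\rho_1\int\rho_2$.
- **Grünbaum's inequality** [13, Lemma 5.12]. A log-concave probability density gives mass at least $1/e$ to every closed half-space containing its mean.

### 5.1 Two properties of the center

For a linear functional $\theta$, define
$$I_\Pi(K,\theta):=\int_{\Pi K}\max\{e^{\theta(z)-\psi(z)/\tau}:z\in K,\ \Pi z=a\}\,da.$$
Let $\dot z$ be the center of $(K,\Pi)$. Choosing $z=z_K(a)$ and applying Jensen's inequality gives

$$I_\Pi(K,\theta)\ge I_\Pi(K)\,e^{\theta(\dot z)}.\tag{5}$$

**Lemma 5.1.** *Let $u\in\mathcal Z$ and $b\ge0$. If $I_\Pi(K,\theta)\ge I_\Pi(K)e^{\theta(u)-b}$ for every linear $\theta$, then $H^2(\dot z,u)\le2\tau b$.*

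*Proof.* Let $\alpha(v)+\theta(w)+c$ be an affine minorant of $H^2(v,w)/(2\tau)$ on $\mathcal Z\times\mathcal Z$. By Lemma 2.1(b), all $v,w\in K$ satisfy
$$e^{-2\psi((v+w)/2)/\tau}\ge e^c\,e^{\alpha(v)-\psi(v)/\tau}\,e^{\theta(w)-\psi(w)/\tau}.$$
Maximize over $v$ and $w$ in two fibers. Their midpoint lies in $K$ and in the middle fiber. Prékopa–Leindler, (5) and the hypothesis now give
$$I_\Pi(K)^2\ge e^cI_\Pi(K,\alpha)I_\Pi(K,\theta)\ge I_\Pi(K)^2e^{\alpha(\dot z)+\theta(u)+c-b}.$$
Thus every affine minorant is at most $b$ at $(\dot z,u)$. Since $H^2/(2\tau)$ is continuous and jointly convex, it is the supremum of these minorants. ∎

**Lemma 5.2.** *Let $K'\subseteq K$ be compact and convex, with $I_\Pi(K')\ge0.9\,I_\Pi(K)$. Then some $u\in K'$ satisfies $\Pi u=\Pi\dot z$ and $H^2(u,\dot z)\le3\tau$.*

*Proof.* Define
$$\rho(a):=\frac{e^{-\psi(z_K(a))/\tau}}{I_\Pi(K)},\qquad\rho'(a):=\frac{e^{-\psi(z_{K'}(a))/\tau}}{I_\Pi(K)},$$
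with value zero on empty fibers. The function $\rho$ is a log-concave probability density with mean $\dot a:=\Pi\dot z$. Also $\rho'\le\rho$ and $\int\rho'\ge0.9$. Hence every closed half-space containing $\dot a$ has $\rho'$-mass at least $1/e-0.1>1/4$.

Consider the probability densities $\nu\le4\rho'$. They form a convex, weakly compact subset of $L^2(\Pi K)$, so their means form a compact convex set. This set meets every closed half-space containing $\dot a$: restrict $\rho'$ to the half-space and normalize. By separation, one such density $\nu$ has mean $\dot a$. If $r=0$, simply take $\nu=1$.

Put $u:=\int z_{K'}(a)\nu(a)\,da$. Then $u\in K'$ and $\Pi u=\dot a$. For every linear $\theta$,
$$\frac{I_\Pi(K,\theta)}{I_\Pi(K)}\ge\int e^{\theta(z_{K'}(a))}\rho'(a)\,da\ge\frac14\int e^{\theta(z_{K'}(a))}\nu(a)\,da\ge\frac14e^{\theta(u)}.$$
Lemma 5.1 gives $H^2(u,\dot z)\le2\tau\ln4\le3\tau$. ∎

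### 5.2 The proof of Theorem 3.1

Fix a stage $N$. Since $\Lambda\le14nN/\varepsilon$, the parameters satisfy

$$\eta\le\frac\tau{32},\qquad\frac{72\eta^2}\beta\le\frac\varepsilon4,\qquad\ln\frac{2N}\eta\le2\Lambda,\qquad\varepsilon=28\beta\Lambda\tau.\tag{6}$$

Write $d_t:=\tilde z^t-\dot z^t$, $H_t:=H(\tilde z^t,\dot z^t)$ and $I_t:=I_{\Pi_t}(K_t)$. Because $\dot z^t\in K_t$, its entropic blocks have eigenvalues at least $\eta/n$.

**Step 1: Each extension step reveals a large value of $\omega$.** At such a step, Lemma 5.2 provides $u^t\in K_{t+1}$ with

$$\Pi_t(u^t-\dot z^t)=0,\qquad H^2(u^t,\dot z^t)\le3\tau.\tag{7}$$

Write $u^t=(1-2\eta)w+2\eta w'$, where $w\in Z_{t+1}$ and $w'\in\mathcal Z$. Convexity gives $H^2(w,u^t)\le16\eta$. Therefore
$$H^2(w,\dot z^t)\le32\eta+6\tau\le7\tau.$$
By Lemma 2.1(c) and (6), $\beta D(w,\dot z^t)\le\varepsilon/4$. Since $\ell_t(w)\ge\varepsilon$, it follows that
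$$\omega(w-\dot z^t,d_t)\ge\tfrac34\varepsilon+\beta H_t^2.$$
Moreover, $\Vert w-u^t\Vert\le4\sqrt2\,\eta$ and $\Vert d_t\Vert\le2H_t$. Hence
$$|\omega(w-u^t,d_t)|\le12\eta H_t\le\tfrac12\beta H_t^2+\tfrac14\varepsilon.$$
Subtracting gives

$$\omega(u^t-\dot z^t,d_t)\ge\tfrac12(\varepsilon+\beta H_t^2)\ge\tfrac\beta2(28\tau+H_t^2)>0.\tag{8}$$

In particular, the new functional is nonconstant on some fiber, so its scaling is well defined.

**Step 2: The length of a stage.** Suppose that the $r$-th functional is appended. The length of its range on a fiber is a concave function on $\Pi_t\mathcal Z\subset\mathbb R^{r-1}$, with maximum one. Comparison with a cone gives
$$\operatorname{vol}_r(\Pi_{t+1}\mathcal Z)\ge\operatorname{vol}_{r-1}(\Pi_t\mathcal Z)/r.$$
Thus the image of $\mathcal Z$ under $r$ selected functionals has volume at least $1/r!$.

If $Z_t\ne\emptyset$, then $K_t$ contains a translate of $\eta\mathcal Z$. Together with Step 1, this shows by induction that all centers exist. Since $r\le2N$, it also gives

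$$\ln\frac1{I_t}\le\frac{2\ln n}\tau+2N\ln\frac{2N}\eta\le60N\Lambda\ln n.\tag{9}$$

Appending a functional cannot increase $I_\Pi(K,\theta)$. Indeed, the maximum on a smaller fiber is no larger, and the new coordinate ranges over an interval of length at most one. Shrinking $K$ cannot increase this quantity either. For $s\le t$, (5) therefore yields
$$I_{\Pi_s}(K_s,\theta)\ge I_{\Pi_t}(K_t,\theta)\ge I_te^{\theta(\dot z^t)}.$$
In particular, $1\ge I_0\ge I_1\ge\cdots$. Lemma 5.1 gives

$$H^2(\dot z^s,\dot z^t)\le2\tau\ln(I_s/I_t)\qquad(s\le t).\tag{10}$$

Each reduction step multiplies the mass by at most $0.9$. By (9), there are at most $570N\Lambda\ln n$ such steps. Including the extension steps and the last iteration, the stage has at most

$$600N\Lambda\ln n\tag{11}$$

iterations.

If $Z_{t+1}=\emptyset$, then $\max_{\mathcal Z}\min_{s\le t}\ell_s<\varepsilon$. The minimax theorem provides the output weights. Lemma 2.2 and convexity then give $\mathcal G(\bar z)\le\varepsilon$.

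**Step 3: One weight dominates the centers of all extension steps.** Suppose that the stage is abandoned. Relabel its extension steps as $i=0,\dots,2N-1$, and put $\kappa:=\log_2(2N)$. By (9) and (10), the squared $H$-increments along any increasing subsequence of centers sum to at most $5\ln n$.

Fix an entropic block, and let $q_i$ be the square root of that block of $\dot z^i$. Let $\mathcal D$ be the list of dyadic increments
$$q_{(l+1)2^s}-q_{l2^s},\qquad0\le s<\kappa,\quad l\ge0,\quad(l+1)2^s<2N.$$
At each level $s$, their squared Frobenius norms sum to at most $5\ln n$.

By the binary expansion of $i$, the matrix $q_i$ is the sum of $q_0$ and at most $\kappa$ members of $\mathcal D$. Symmetric matrices satisfy $(\sum_{l=1}^mE_l)^2\preceq m\sum_{l=1}^mE_l^2$. Hence, for every $i$,
$$q_i^2\preceq W_0:=(\kappa+1)\Big(q_0^2+\sum_{E\in\mathcal D}E^2\Big),\qquad\operatorname{tr}W_0\le(\kappa+1)(1+5\kappa\ln n).$$

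In the same block, define
$$\Delta_i:=\sqrt{u^i}-q_i,\qquad\tilde\Delta_i:=\sqrt{\tilde z^i}-q_i,\qquad c_i:=\sqrt{\frac\tau{\tau+H_i^2}},$$
$$W:=W_0+\sum_i\big(\Delta_i^2+c_i^2\tilde\Delta_i^2\big).$$
This matrix is positive definite. By (7),
$$\operatorname{tr}W\le\operatorname{tr}W_0+8N\tau\le M:=13\kappa^2\ln n.$$

Define $T\xi:=\frac12(W^{1/2}\xi+\xi^\top W^{1/2})$ on square matrices with the Frobenius norm. For a simplex, use diagonal matrices only. The trace norm of $T\xi$ is at most $\sqrt M\Vert\xi\Vert_F$, so $T/\sqrt M$ is a contraction.

If symmetric matrices $q,\Delta$ satisfy $q^2\preceq W$ and $c^2\Delta^2\preceq W$ with $c>0$, then

$$(q+\Delta)^2-q^2=T\xi,\qquad\xi:=W^{-1/2}(2q+\Delta)\Delta,\qquad\Vert\xi\Vert_F\le(2+1/c)\Vert\Delta\Vert_F.\tag{12}$$

In a Euclidean block, take $T$ to be the identity. Now let $T=(T_{\mathcal X},T_{\mathcal Y})$ act on both blocks. By (12) and $1/c_i\le1+H_i/\sqrt\tau$, we can write $u^i-\dot z^i=T\xi_i$ and $d_i=T\tilde\xi_i$, where
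$$\Vert\xi_i\Vert_2\le3\sqrt{3\tau},\qquad\Vert\tilde\xi_i\Vert_2\le3H_i+H_i^2/\sqrt\tau.$$
Since $3\sqrt\tau H_i\le22.5\tau+0.1H_i^2$, the product of these two bounds is at most $6(28\tau+H_i^2)$. Thus (8) implies

$$\omega(T\xi_i,T\tilde\xi_i)\ge\frac\beta{12}\Vert\xi_i\Vert_2\Vert\tilde\xi_i\Vert_2>0.\tag{13}$$

**Step 4: A determinant bound.** Consider the $2N\times2N$ matrix $G_{il}:=\omega(T\xi_i,T\tilde\xi_l)$. For $l<i$, the functional $\omega(\cdot,d_l)$ was selected before step $i$. By (7), $G_{il}=0$, so $G$ is triangular.

The nonzero singular values of the form $\omega(T\cdot,T\cdot)$ are those of $T_{\mathcal Y}^*AT_{\mathcal X}$, each repeated twice. The product of the largest $2N$ is therefore at most $(Mv_N(A))^{2N}$. QR factorization of the two families of vectors and Hadamard's inequality give
$$|\det G|\le(Mv_N(A))^{2N}\prod_i\Vert\xi_i\Vert_2\Vert\tilde\xi_i\Vert_2.$$
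Comparison with (13) gives $\beta\le12Mv_N(A)$. Hence every abandoned stage satisfies

$$N\varepsilon\le156\,\ln n\,\log_2^2(2N)\,v_N(A).\tag{14}$$

**Step 5: The total cost.** Since $v_N(A)\le1$, inequality (14) forces $N=\mathcal O((n/\varepsilon)^2)$. The algorithm therefore terminates, and all its stages have $\Lambda=\mathcal O(L)$ and $\log_2(2N)=\mathcal O(L)$.

If the first stage succeeds, (11) proves all three bounds. Otherwise, let $N$ be the last abandoned stage. By (11), the total cost is $\mathcal O(L^2N)$. By (14),

$$N=\mathcal O(L^3v_N(A)/\varepsilon).\tag{15}$$

Lemma 2.3(a) turns (15) into $N=\mathcal O(L^2\varepsilon^{-2/3})$, which proves (b). Lemma 2.3(b) gives $N=\mathcal O(L^{3/2}\varepsilon^{-1/2})$, which proves (c).

For (a), put $j:=\mathcal N(A,\varepsilon)$ and $\bar h:=\max\{h_j(A),\varepsilon\}$. Then $\bar h\le\min\{1,j\varepsilon\}$. If $N\le Lj$, the claim holds. Otherwise,
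$$v_N(A)\le\bar h^{1-j/N}\le\bar h\,\varepsilon^{-1/L}\le e\,j\varepsilon,$$
and (15) gives $N=\mathcal O(L^3j)$. ∎

### 5.3 The proof of Theorem 3.2

Each map $J$ is a contraction, so $h_j(A_0)\ge h_j(A)$. In an entropic block, every $w$ with $\Vert w\Vert\le1$ is the image under $J$ of
$$\operatorname{diag}(w_+,w_-)+(1-\Vert w\Vert)I/(2d).$$
This point belongs to the block's set, and to its relative interior if $\Vert w\Vert<1$.

Put $j:=4k+2$ and $s:=h_j(A_0)$. We may assume $s>0$. By compactness, a singular value decomposition and rescaling, there are contractions $B,C$ defined on $\mathbb R^j$ with $B^*A_0C=sI$. Both are injective.

**The instance.** We will choose orthonormal vectors $a_1,b_1,\dots,a_k,b_k,a_{k+1}$ in $\mathbb R^j$. With $\gamma:=(8k+4)^{-1/2}$, set
$$\xi_i:=\gamma\Big(\sum_{t\le i}a_t+\sum_{t<i}b_t\Big)\quad(i\le k+1),\qquad\zeta_l:=\gamma\sum_{t\le l}(a_t-b_t)\quad(l\le k).$$
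These points have norm at most $1/2$. The inner product $\langle\xi_i,\zeta_l\rangle$ equals $\gamma^2$ if $i\le l$, and zero otherwise.

Let $f$ and $g^*$ be the indicators of
$$\{x\in\mathcal X:J_{\mathcal X}x\in C\operatorname{conv}\{\xi_i\}\}\qquad\text{and}\qquad\{y\in\mathcal Y:J_{\mathcal Y}y\in B\operatorname{conv}\{\zeta_l\}\}.$$
They satisfy Assumption 2.1.

**The answers.** We handle the $t$-th call in round $t$. First choose $a_t$ orthogonal to all vectors chosen or recorded so far.

Suppose that the call is to $f$. It asks for the minimizer of $f+\varphi$, where $\varphi$ is continuous and strictly convex on $\mathcal X$. Answer as if $\xi_1,\dots,\xi_t$ were the only vertices. The answer $x^+$ has $J_{\mathcal X}x^+=C\xi^+$, where $\xi^+$ minimizes
$$\hat\varphi(\xi):=\min\{\varphi(x):x\in\mathcal X,\ J_{\mathcal X}x=C\xi\}$$
on their convex hull. The function $\hat\varphi$ is finite and convex on the unit ball. Hence some $p\in\partial\hat\varphi(\xi^+)$ satisfies $\langle p,\xi_i-\xi^+\rangle\ge0$ for all $i\le t$. Record $p$.

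Next choose $b_t$ orthogonal to all vectors chosen or recorded so far. If the call is to $g^*$, answer it now using $\zeta_1,\dots,\zeta_t$, and record the corresponding subgradient.

These answers are correct for the final instance. For a call to $f$ in round $t$, every later vertex differs from $\xi_t$ by a combination of $b_t,a_{t+1},b_{t+1},\dots$, all orthogonal to $p$. The optimality condition therefore holds on the final hull. Strict convexity of $\varphi$ makes $x^+$ the unique answer. For a call to $g^*$, the same argument applies with $a_{t+1},b_{t+1},\dots$.

**The error.** Let $\bar x$ be the output after $k$ rounds. Choose $a_{k+1}$ orthogonal to all earlier vectors, and also to $\bar\xi$ if $J_{\mathcal X}\bar x=C\bar\xi$ for some $\bar\xi$. There are at most $4k+1$ conditions, so every choice above is possible.

If $f(\bar x)<\infty$, then $\bar\xi$ is a convex combination of the $\xi_i$. Its weight on $\xi_{k+1}$ is zero, because $\bar\xi\perp a_{k+1}$. Thus
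$$P(\bar x)\ge s\langle\bar\xi,\zeta_k\rangle=s\gamma^2.$$
The vertex $\xi_{k+1}$ shows that $P^\star=0$. This proves the error bound.

If the error is always at most $\varepsilon$, then $h_{8k+4}(A)\le h_{4k+2}(A)\le(8k+4)\varepsilon$. Hence $\mathcal N(A,\varepsilon)\le8k+4$.

For the last assertion, choose a power of two $m$ with $4k+2\le m\le8k+4$, and let $\mathcal X$ be the simplex of size $2m$. Let $S$ be an $m\times m$ Hadamard matrix. Take $A_0x$ to be $x$, $Sx$ or $\operatorname{diag}(Sx)$, according as the other block is Euclidean, a simplex or a spectraplex. Then $\Vert A_0\Vert=1$. Using the contraction $I/\sqrt m:\ell_2^m\to\ell_1^m$ in each entropic block gives $h_m(A_0)\ge m^{-1/2}$. The error $s\gamma^2$ is therefore at least $(8k+4)^{-3/2}$. Taking adjoints covers a dual simplex. ∎

## Appendix: The proof of technical results

**Proof of Lemma 2.1.** The Euclidean case is immediate, so consider one entropic block. The identity
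$$u-v=\tfrac12\big[(\sqrt u-\sqrt v)(\sqrt u+\sqrt v)+(\sqrt u+\sqrt v)(\sqrt u-\sqrt v)\big]$$
and Cauchy–Schwarz give $\Vert u-v\Vert\le2H(u,v)$.

Let $(a_i,e_i)$ and $(b_l,e'_l)$ be eigenpairs of $u$ and $v$, and put $p_{il}:=\langle e_i,e'_l\rangle^2$. As in [18],
$$D(u,v)=\sum_{i,l}p_{il}\Big(a_i\ln\frac{a_i}{b_l}-a_i+b_l\Big),\qquad H^2(u,v)=\sum_{i,l}p_{il}\big(\sqrt{a_i}-\sqrt{b_l}\big)^2.$$
The rest of (a), and also (c), now follow by putting $s^2=a_i/b_l$ in the standard inequalities
$$(s-1)^2\le2s^2\ln s-s^2+1\le(2+2\max\{\ln s,0\})(s-1)^2.$$
Zero eigenvalues are handled by taking limits. The left inequality is $\ln s\ge1-1/s$. For $s\le1$, the right one holds because $\frac32-\frac2s+\frac1{2s^2}-\ln s$ is nonincreasing and vanishes at $1$. For $s\ge1$, it reads $2(2s-1)\ln s\le(3s-1)(s-1)$, which follows from $2\ln s\le s-1/s$.

For (b), Lieb's theorem [12] states that $\operatorname{tr}\sqrt u\sqrt v$ is jointly concave. Thus $H^2=2-2\operatorname{tr}\sqrt u\sqrt v$ is jointly convex. With $w:=(u+v)/2$, part (a) and the triangle inequality give
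$$\tfrac12\psi(u)+\tfrac12\psi(v)-\psi(w)=\tfrac12D(u,w)+\tfrac12D(v,w)\ge\tfrac14H^2(u,v).\qquad∎$$

**Proof of Lemma 2.2.** The minimizers in (2) exist and are unique. In an entropic block, they are positive definite. Otherwise, moving towards a positive definite point of the domain would give the objective a directional derivative of $-\infty$. Hence $D(z,\dot z)-D(z,\tilde z)$ is finite and affine in $z$.

First-order optimality and the three-point identity give
$$F(\tilde z)-F(z)+\omega(\dot z,\tilde z-z)\le\beta[D(z,\dot z)-D(z,\tilde z)-D(\tilde z,\dot z)].$$
By skew symmetry, $\omega(z,\tilde z)-\omega(\dot z,\tilde z-z)=\omega(z-\dot z,\tilde z-\dot z)$. Adding the two relations proves the claim. ∎

**Proof of Lemma 2.3.** (a) By symmetry, let the primal block be a simplex. After restricting to the leading singular subspaces, we may assume that $B$ and $C$ are defined on $\mathbb R^j$. Let $c_i$ be the rows of $C$, and let $\xi$ be a standard Gaussian vector. Then
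$$\sqrt{2/\pi}\,\sum_i\Vert c_i\Vert_2=\mathbb E\Vert C\xi\Vert_1\le\sqrt j.$$
We have $B^*AC=\sum_i(B^*Ae_i)c_i^\top$ and $\Vert B^*Ae_i\Vert_2\le1$. The singular values of $B^*AC$ therefore sum to at most $\sqrt{\pi j/2}$. The arithmetic-geometric mean inequality proves (a).

(b) Write $A=U^*V$, where $U,V:\ell_1\to\ell_2$ are contractions. Then $B^*AC=(UB)^*(VC)$. Apply (a) to both factors, and use Horn's inequality $\prod_{i\le j}\sigma_i(ST)\le\prod_{i\le j}\sigma_i(S)\sigma_i(T)$. ∎
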